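\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,left=25mm,right=25mm,top=33mm,bottom=33mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\1}{\mathbf{1}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\X}{{\mathsf X}}
\newcommand{\rP}{\mathsf{P}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tG}{\widetilde\Gamma}
\newcommand{\sv}{\mathbf{s}}
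\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\proj}[1]{{\mathsf\Pi}^{#1}}
\newcommand{\ext}{{\textstyle\bigwedge}}
\renewcommand{\epsilon}{\varepsilon}

\title[Scaling limit of a determinantal random projection]{On the scaling limit of the random projection of\\ the circular unitary ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Interpolation at the points of a determinantal process defines a random projection. We find its scaling limit for the circular unitary ensemble. On trigonometric polynomials of degree proportional to the number $n$ of points, its normalized singular values converge to those of the Hilbert transform acting between two critical Gaussian multiplicative chaoses of opposite signs. The same operator governs the smallest singular values of the Vandermonde matrix of the points. It also gives the limit law of the minors of fixed size $m$ at non-resonant macroscopic frequencies. These minors are irreducible characters of the unitary group. They have variance $1$, but their typical size is $(\log n)^{-m/2}$.
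\end{abstract}

\maketitle

\section{Introduction}

The determinantal point process $\X$ associated with a finite-dimensional space of functions $H$ has just the right number of points for interpolation by elements of $H$. This defines a random projection $\rP_\X$ onto $H$, whose mean is the orthogonal projection $\proj H$. For spanning trees, this is Kirchhoff's description of electrical currents \cite{Kir}. On a continuous space it is due to Ermakov and Zolotukhin \cite{EZ}, whose integration method was revived in \cite{GBV}. Kassel and L\'evy \cite{KL} proved that the identity holds for all exterior powers of $\rP_\X$, and computed their variance.

Here is their result in the case that we shall study. Let $S=[0,2\pi)$, let $\lambda$ be the uniform probability measure on $S$, and write $e_k(t)=e^{ikt}$. The functions $e_k$ with $k\in \Z_n=\Z+\frac{n-1}2$ form an orthonormal basis of $L^2(S,\lambda)$. Set
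\[I_n=\{k\in\Z_n:|k|<n/2\},\qquad H=H_n=\mathrm{Vect}(e_k,\ k\in I_n).\]
Then $\X=\{\theta_1,\ldots,\theta_n\}$ has density $\frac1{n!}|\det V|^2$, where $V=(e^{ik\theta_j})_{1\le j\le n,\,k\in I_n}$. This is the circular unitary ensemble, that is, the set of eigenangles of a Haar distributed element of $\mathrm U(n)$. The function $\rP_\X f$ is the element of $H$ which agrees with $f$ on $\X$.

\begin{theorem}[{\cite[Theorem 2.2]{KL}}]\label{thm:KL}
One has $\E[\ext^m\rP_\X]=\ext^m\proj H$. If $f_1,\ldots,f_m$ are orthonormal continuous functions in $H^\perp$, then $\E\|\rP_\X f_1\wedge\ldots\wedge\rP_\X f_m\|^2=\binom nm$.
\end{theorem}

The proof shows that every minor of the matrix of $\rP_\X:H^\perp\to H$ has mean $0$ and variance $1$. These moments retain nothing of the geometry of $H$, and they leave open the question of what $\rP_\X$ looks like for a typical $\X$.

One column of this matrix has been studied under another name. The coefficients of $\rP_\X e_{(n+1)/2}$ are the secular coefficients of Diaconis and Gamburd \cite{DG}. Najnudel, Paquette and Simm \cite{NPS} proved that the middle one is of order $(\log n)^{-1/4}$, an analogue of Harper's theorem on random multiplicative functions \cite{Har}. Atherfold and Najnudel \cite{AN} found the limit law of the $k$-th one, in terms of a critical multiplicative chaos, when $k\to\infty$ and $k\sqrt{\log k}\log\log k=o(n)$. A column of macroscopic frequency involves both the characteristic polynomial and its reciprocal, coupled through a singular kernel. We know of no earlier limit theorem for such a column, nor for the singular values of $\rP_\X$ or of $V^{-1}$. For independent uniform points, the norm of $V^{-1}$ grows faster than any power of $n$, see \cite{TW}.

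Our purpose is to identify the limit of $\rP_\X$ as an operator. It is the Hilbert transform of the circle, acting from $L^2(\M^-)$ to $L^2(\M^+)$, where $\M^+$ and $\M^-$ are the critical chaoses of one Gaussian field and of its opposite. Theorem~\ref{thm:singular} states that this operator is Hilbert--Schmidt, and that it gives the limit of the singular values of $V^{-1}$, and of $\rP_\X$ on frequencies of order $n$. Theorem~\ref{thm:entries} gives the joint limit law of the entries, hence of the minors, at non-resonant macroscopic frequencies. Theorem~\ref{thm:uniform} shows that for every square integrable function, the standard deviation overestimates the typical fluctuation of the interpolant, by a factor of order at least $(\log n)^{1/4}$.

We use the coupling of Killip--Nenciu \cite{KN} and Chhaibi--Najnudel \cite{CN}, and barrier events as in \cite{Har}. We also use Stein's method for eigenfunctions and characters \cite{Mec,Ful}, with a random limiting variance as in \cite{NN}. Two further observations make the proof work. The first is that quadratic forms in the coefficients of the characteristic polynomial, or of its reciprocal, vary slowly under Dyson's Brownian motion, which forces a law of large numbers. The second is that the variance computation of \cite{KL}, carried out with a weight, controls the singularity of the Hilbert transform.

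Our results concern the circle, with a constant or a smooth positive weight. We do not treat orthogonal polynomial ensembles on the line or in the plane.

\section{The limit theorems}

Let $(\mathcal N_r)_{r\ge1}$ be independent standard complex Gaussian variables, and let $G(z)=\sum_{r\ge1}\mathcal N_rz^r/\sqrt r$ for $|z|<1$. For $\sigma=\pm$, the limit
\begin{equation}\label{eq:chaos}
\M^\sigma(\dd t)=\lim_{\rho\to1}\Big(\log\frac1{1-\rho^2}\Big)^{1/2}(1-\rho^2)\,\big|e^{G(\rho e^{it})}\big|^{2\sigma}\,\lambda(\dd t)
\end{equation}
exists in probability, for the weak topology of measures on the circle. Almost surely, it is finite, non-zero and has no atom. See \cite{DRSV,JS}, and \cite[Proposition 1 and Theorem 1]{AN} for this normalization. We consider the integral operator
\[\cH:L^2(S,\M^-)\to L^2(S,\M^+),\qquad \cH f(t)=\int_S\frac{f(s)}{2\sin\frac{t-s}2}\,\M^-(\dd s).\]
For a Hilbert--Schmidt operator $A$, we denote by $\sv(A)\in\ell^2$ the non-increasing sequence of its singular values, completed by zeros if necessary.

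\begin{theorem}\label{thm:singular}
Almost surely, $\cH$ is a Hilbert--Schmidt operator of infinite rank. Let $N=N(n)$ have the parity of $n$, and assume that $N/n$ converges to a limit in $(1,\infty)$. Then, jointly in distribution in $\ell^2$,
\[\sqrt{\frac{\log n}{n(N-n)}}\;\sv\big(\rP_\X|_{H_N}\big)\longrightarrow\sv(\cH)\qquad\text{and}\qquad\sqrt{\frac{\log n}{n}}\;\sv(V^{-1})\longrightarrow\sv(\cH).\]
\end{theorem}

For example, the least singular value of $V$, multiplied by $\sqrt{n/\log n}$, converges in distribution to $\|\cH\|^{-1}$. For the exterior powers we find, for each fixed $m$,
\begin{equation}\label{eq:wedge}
\Big(\frac{\log n}{n(N-n)}\Big)^m\big\|\ext^m\rP_\X|_{H_N}\big\|_\HS^2\longrightarrow\frac1{m!^2}\int\Big|\det\Big(\frac1{2\sin\frac{t_\alpha-s_\beta}2}\Big)_{\alpha,\beta\le m}\Big|^2\prod_{\alpha=1}^m\M^+(\dd t_\alpha)\M^-(\dd s_\alpha).
\end{equation}
By Theorem~\ref{thm:KL}, the expectation of the left-hand side is at least of order $(\log n)^m$.

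We turn to the entries $T_{k,l}=\langle e_k,\rP_\X e_l\rangle$, for $k,l\in\Z_n$. Scalar products are antilinear in the first variable.

\begin{theorem}\label{thm:entries}
Fix $m\ge1$. Let $k_1,\ldots,k_m,l_1,\ldots,l_m\in\Z_n$ depend on $n$ in such a way that $k_\alpha/n\to\kappa_\alpha$ and $l_\beta/n\to\kappa'_\beta$. Assume that the $|\kappa_\alpha|$ are distinct elements of $(0,\frac12)$, and that the $\kappa'_\beta$ are distinct elements of $(\frac12,\infty)$. Then the matrix $(\sqrt{\log n}\;T_{k_\alpha,l_\beta})_{\alpha,\beta\le m}$ converges in distribution to the matrix
\[Z_{\alpha\beta}=\sum_{r\ge1}\sv_r(\cH)\,g_{r\alpha}\,\overline{g'_{r\beta}},\]
where the $g_{r\alpha}$ and $g'_{r\beta}$ are independent standard complex Gaussian variables, independent of $G$.
\end{theorem}

By Cramer's identity for minors \cite[Proposition 2.3]{KL}, a minor of $T$ is the quotient by $\det V$ of the determinant obtained on replacing the frequencies $k_\alpha$ by the frequencies $l_\beta$. Take $k_\alpha=\frac{n-1}2-y_\alpha$ and $l_\beta=\frac{n+1}2+x_\beta$. Up to sign, this quotient is Weyl's formula for the Schur function with Frobenius coordinates $(x_1,\ldots,x_m\,|\,y_1,\ldots,y_m)$. This is Giambelli's identity, whose link with determinantal processes is the subject of \cite{BOS}. Since $\cH$ has infinite rank, $Z$ is almost surely invertible, and we obtain the following.

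\begin{corollary}
Let $\mu=\mu(n)$ be a partition with Frobenius coordinates $(x_1,\ldots,x_m\,|\,y_1,\ldots,y_m)$, where $m$ is fixed. Assume that the $x_\beta/n$ converge to distinct limits in $(0,\infty)$. Assume that the $y_\alpha/n$ converge to limits in $(0,1)$ whose distances to $\frac12$ are distinct and non-zero. Then the character of $\mathrm U(n)$ indexed by $\mu$, evaluated at a Haar distributed matrix and multiplied by $(\log n)^{m/2}$, converges in distribution to the almost surely non-zero variable $\det Z$.
\end{corollary}

Without any assumption on the frequencies, half of the logarithmic gain survives.

\begin{theorem}\label{thm:uniform}
There is a constant $C$ such that for all $n\ge2$, all $f\in L^2(S,\lambda)$ and all $x\ge2$,
\[\bP\Big(\|\rP_\X f-\proj Hf\|>\frac{x}{(\log n)^{1/4}}\,\sqrt n\,\|\proj{H^\perp}f\|\Big)\le C\,\frac{\log x}{x^2}.\]
The exponent $1/4$ cannot be increased.
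\end{theorem}

As stressed in \cite{KL}, the projection attached to a given configuration does not depend on the Euclidean structure. This allows us to change the weight.

\begin{corollary}\label{cor:weight}
Let $\varphi$ be a smooth real function on the circle with mean zero, and let $\X$ have density proportional to $|\det V|^2\prod_je^{\varphi(\theta_j)}$. Then Theorems~\ref{thm:singular} and~\ref{thm:entries} hold with $\M^\pm$ replaced by $e^{\mp\varphi}\M^\pm$, entries and singular values being still computed in the basis $(e_k)$.
\end{corollary}

The proofs are given in Section~\ref{sec:proofs}, after three preparatory sections. Throughout, $n$ is large, $C$ denotes constants which do not depend on $n$, and
\[v=(\log n)^{-1/2},\qquad \mathsf m^\sigma(d)=\int_Se^{idt}\,\M^\sigma(\dd t)\quad(d\in\Z).\]
A family of random variables $R_{n,L}$ is called \emph{negligible} if $\lim_{L\to\infty}\limsup_{n\to\infty}\bP(|R_{n,L}|>\epsilon)=0$ for all $\epsilon>0$.

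\section{The two chaoses}

Let $\eta$ and $(\alpha_j)_{j\ge0}$ be independent rotation invariant complex variables, with $|\eta|=1$ and $|\alpha_j|^2$ of law $\mathrm{Beta}(1,j+1)$. Set $\Phi_0=\Phi_0^*=1$ and
\[\Phi_{j+1}=z\Phi_j-\bar\alpha_j\Phi_j^*,\qquad\Phi_{j+1}^*=\Phi_j^*-\alpha_jz\Phi_j,\qquad\chi_n=\Phi^*_{n-1}-\eta z\Phi_{n-1}.\]
We use two known facts, see \cite{KN}, \cite[Section 3]{CN} and \cite[Theorem 1.3]{NPS}. Firstly, $\chi_n(z)=\prod_j(1-ze^{-i\theta_j})$, where $\{\theta_1,\ldots,\theta_n\}$ is a circular unitary ensemble. Secondly, $\log\Phi_n^*$ and $\log\chi_n$ converge in probability, locally uniformly in the unit disc, to one function distributed as $G$. From now on, $\X$ and $G$ are realized in this way.

Given $L>0$, we put $\rho=e^{-L/n}$ and
\[\M^\sigma_{n,L}(\dd t)=v^{-1}(1-\rho^2)\,|\chi_n(\rho e^{it})|^{2\sigma}\,\lambda(\dd t).\]

\begin{proposition}\label{prop:chaos}
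Let $\sigma=\pm$.
\begin{enumerate}
\item[(a)] For each $d\in\Z$, the family $\int e^{idt}\,\M^\sigma_{n,L}(\dd t)-\mathsf m^\sigma(d)$ is negligible.
\item[(b)] For each large enough $L$, the sequence $\M^\sigma_{n,L}(S)$ is tight, and $(n^2v)^{-1}\sup_{|z|=\rho^2}|\chi_n(z)|^{2\sigma}$ tends to $0$ in probability.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\cF_j$ be generated by $\alpha_0,\ldots,\alpha_{j-1}$. Let $n'=\lfloor n/2\rfloor$, and write $\E'$ for the expectation given $\cF_{n'}$. At the point $z=\rho e^{it}$, set $F=|\chi_n/\Phi^*_{n'}|^{2\sigma}$ and $\widetilde F=|e^G/\Phi^*_{n'}|^{2\sigma}$. We claim that for $L$ large, and then $n$ large,
\begin{equation}\label{eq:ratios}
\E'[F^q+\widetilde F^q]\le C\quad(|q|\le4),\qquad\E'\big[|F-1|+|\widetilde F-1|\big]\le CL^{-1/2},
\end{equation}
where $C$ depends neither on $t$ nor on $L$.

Let $w_j=z\Phi_j/\Phi_j^*$, so that $|w_j|\le\rho$ and $\Phi^*_{j+1}=(1-\alpha_jw_j)\Phi_j^*$. The recursion gives
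\begin{equation}\label{eq:szego}
1-\rho^{-2}|w_{j+1}|^2=(1-|\alpha_j|^2)(1-|w_j|^2)\,|1-\alpha_jw_j|^{-2}.
\end{equation}
The mean of the last factor over the argument of $\alpha_j$ is at least $1$. Hence $\E[|w_{j+1}|^2\,|\,\cF_j]\le\rho^2|w_j|^2+1/j$. Iterating this inequality, we find for all $h\ge n'$
\begin{equation}\label{eq:energy}
\E\Big[\sum_{j\ge h}\frac{|w_j|^2}j\,\Big|\,\cF_h\Big]\le\frac{3}{h(1-\rho^2)}\le\frac CL,\qquad\E'|w_{n-1}|^2\le\frac CL.
\end{equation}
Put $\Sigma=\sum_{j\ge n'}|w_j|^2/j$. Expanding $\Sigma^r$ over ordered indices and conditioning successively, we get $\E'\Sigma^r\le r!\,(C/L)^r$. Thus $\E'e^{cL\Sigma}\le2$ for some $c>0$.

For real $q$, for $j$ large and $|w|\le1$, Parseval's identity in the argument of $\alpha_j$ gives
\[\E|1-\alpha_jw|^q=\sum_{r\ge0}\binom{q/2}r^2\binom{j+1+r}r^{-1}|w|^{2r}\le\exp(C_q|w|^2/j).\]
Therefore $|\Phi^*_j/\Phi^*_{n'}|^{2q}\exp(-C_{2q}\sum_{n'\le h<j}|w_h|^2/h)$ is a supermartingale. By the Cauchy--Schwarz inequality, $\E'|\Phi^*_j/\Phi^*_{n'}|^q\le2$ for all $j\ge n'$ as soon as $cL\ge C_{2q}$. Since $\Phi_j^*$ and $1/\Phi_j^*$ are martingales, Doob's inequality bounds any given moment of $\sup_{j\ge n'}|\Phi^*_j/\Phi^*_{n'}|^{\pm1}$, for $L$ large. This takes care of the moments of $\widetilde F$.

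To treat $F$, let $\Delta_j=|\Phi_j^*|^2(1-|w_j|^2)$. Then $\Delta_{n-1}/(2|\Phi^*_{n-1}|)\le|\chi_n|\le2|\Phi^*_{n-1}|$. By \eqref{eq:szego}, we have $\Delta_j=\rho^2(1-|\alpha_{j-1}|^2)\Delta_{j-1}+(1-\rho^2)|\Phi_j^*|^2$, so that
\[\Delta_{n-1}\ge(1-e^{-L})\min_{n'\le j<n}|\Phi_j^*|^2\prod_{n'\le j<n}(1-|\alpha_j|^2).\]
The moment of order $-q$ of the last product is $\prod_j\frac{j+1}{j+1-q}$, which is bounded. This proves the first half of \eqref{eq:ratios}.

The variables $\log(1-\alpha_jw_j)$ are martingale increments with conditional variance at most $2|w_j|^2/j$, and $\E'|\log(1-\eta w_{n-1})|^2\le2\E'|w_{n-1}|^2$. So \eqref{eq:energy} bounds $\E'(\log F)^2$ and $\E'(\log\widetilde F)^2$ by $C/L$. The second half of \eqref{eq:ratios} follows, because $|x-1|\le(1+x)|\log x|$.

Now consider the $\cF_{n'}$-measurable measure $\nu=v^{-1}(1-\rho^2)|\Phi^*_{n'}(\rho e^{it})|^{2\sigma}\lambda(\dd t)$, and let $\bar\nu=\nu/\nu(S)$. We have $\M^\sigma_{n,L}=F\nu$, while $\widetilde\M=\widetilde F\nu$ converges to $\M^\sigma$ by \eqref{eq:chaos}. The Cauchy--Schwarz inequality gives $\nu(S)\le\widetilde\M(S)\int\widetilde F^{-1}\dd\bar\nu$. Hence $\nu(S)$ is tight, and the total variation of $\M^\sigma_{n,L}-\widetilde\M$ is at most
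\[\widetilde\M(S)\int\widetilde F^{-1}\,\dd\bar\nu\int|F-\widetilde F|\,\dd\bar\nu.\]
The two integrals have expectations at most $C$ and $CL^{-1/2}$. This proves (a), and the tightness in (b).

For every arc $\Theta$, we have $\M^\sigma_{n,L}(\Theta)^2\le\widetilde\M(\Theta)\int F^2\widetilde F^{-1}\dd\nu$, and the last integral is tight by \eqref{eq:ratios}. As $\M^\sigma$ has no atom, the largest $\M^\sigma_{n,L}$-mass of an arc of length $\delta$ tends to $0$ in probability when $n\to\infty$ and then $\delta\to0$. Finally, the subharmonic function $|\chi_n|^{2\sigma}$ is bounded by its Poisson integral over the circle of radius $\rho$. For fixed $L$ and $\delta$, this gives
\[(n^2v)^{-1}\sup_{|z|=\rho^2}|\chi_n(z)|^{2\sigma}\le C\sup_{|\Theta|=\delta}\M^\sigma_{n,L}(\Theta)+o(1)\,\M^\sigma_{n,L}(S),\]
which completes the proof.
\end{proof}

\section{The law of large numbers}

Let us add to each $\theta_j$ an independent uniform element of $\{0,2\pi\}$. This changes neither $\rP_\X$ nor the singular values of $V$. It makes $(\theta_1,\ldots,\theta_n)$ a point of the torus $(\R/4\pi\Z)^n$, with density proportional to $\cV^2$, where $\cV=\prod_{j<j'}2\sin\frac{\theta_j-\theta_{j'}}2$. For $k\in\Z+\frac n2$, define
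\[p(t)=\prod_{j=1}^n2\sin\frac{t-\theta_j}2,\qquad a_k^+=\int_Se^{-ikt}p(t)\,\lambda(\dd t),\qquad a_k^-=\sum_{j=1}^n\frac{e^{-ik\theta_j}}{p'(\theta_j)}.\]
By the residue theorem, $a_k^-$ is $i$ times the difference of the means of $e^{-ikt}/p(t)$ over a horizontal line above the real axis and over one below it. Write $\chi_n(z)^\sigma=\sum_rc_r^\sigma z^r$, with $c_r^\sigma=0$ for $r<0$. Since $p(t)=i^ne^{i\sum_j\theta_j/2}e^{-int/2}\chi_n(e^{it})$, we have
\begin{equation}\label{eq:ac}
a^\sigma_{r-\sigma n/2}=\phi^\sigma c_r^\sigma\quad(r\ge0),\qquad a^\sigma_{-k}=\overline{a_k^\sigma},
\end{equation}
where $\phi^\sigma$ is a smooth unimodular factor which does not depend on $r$. Moreover, $a_k^+=0$ for $|k|>n/2$ and $a_k^-=0$ for $|k|<n/2$. Accordingly, we set $\Omega^+=(-\frac12,\frac12)$ and $\Omega^-=\R\setminus[-\frac12,\frac12]$. The non-zero $c^\sigma_r$ are irreducible characters up to sign, so that $\E|a_k^\sigma|^2\le1$.

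The Lagrange basis of $H$ is $\ell_j(t)=p(t)/(2p'(\theta_j)\sin\frac{t-\theta_j}2)$. Writing $\hat\ell_j(k)=\langle e_k,\ell_j\rangle$, we have $(V^{-1})_{kj}=\hat\ell_j(k)$ and $T_{k,l}=\sum_j\hat\ell_j(k)e^{il\theta_j}$. Comparing the coefficients of $\ell_j$ and $p$ gives, for all $k,l\in\Z_n$,
\begin{equation}\label{eq:displacement}
\hat\ell_j(k)-e^{i\theta_j}\hat\ell_j(k+1)=i\,a^+_{k+1/2}\,\frac{e^{i\theta_j/2}}{p'(\theta_j)},\qquad T_{k,l}-T_{k+1,l+1}=i\,a^+_{k+1/2}\,\overline{a^-_{l+1/2}}.
\end{equation}
Note also that $\E|T_{k,l}|^2\le1$ for all $k$ and $l$.

Let $\nabla$ be the gradient on the torus. The generator of Dyson's Brownian motion is $\cL F=\cV^{-2}\,\mathrm{div}(\cV^2\nabla F)$. For smooth functions, it satisfies
\begin{equation}\label{eq:ibp}
\E[F_1\,\cL F_2]=-\E[\nabla F_1\cdot\nabla F_2].
\end{equation}
Given two signs $\sigma$ and $\tau$, which we omit from the notation, we set
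\[u_{k,l}=a_k^\sigma\,\overline{a_l^\tau},\qquad\Gamma_{k,l}=\nabla a_k^\sigma\cdot\nabla\overline{a_l^\tau},\qquad\tG_{k,l}=\Gamma_{k,l}+\Big(\frac{\sigma\tau n}4+\frac{\tau k+\sigma l}2\Big)u_{k,l}.\]

\begin{lemma}\label{lem:algebra}
With $\omega_k^\sigma=\sigma\big(\frac{n(n+\sigma)}4-k^2\big)$, we have $\cL a_k^\sigma=-\omega_k^\sigma a_k^\sigma$ and
\begin{equation}\label{eq:recurrence}
\tG_{k,l}-\tG_{k+1,l+1}=(\tau k+\sigma l)\,u_{k,l}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\cV\cL F=\nabla^2(\cV F)-F\nabla^2\cV$. The function $\cV$ is a multiple of $\det V$, hence an eigenfunction of $-\nabla^2$ with eigenvalue $(n^3-n)/12$. Up to signs, $\cV p(t)$ and $\cV/p'(\theta_j)$ are the analogues of $\cV$ in $n+1$ and $n-1$ variables. The first assertion follows.

Next, $\partial_{\theta_j}p(s)^\sigma=-\frac\sigma2\cot\frac{s-\theta_j}2\,p(s)^\sigma$. The identity $\cot x\cot y=-1+\cot(x-y)(\cot y-\cot x)$ then yields
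\[\sin\tfrac{s-t}2\,\Big(\nabla p(s)^\sigma\cdot\nabla p(t)^\tau+\frac{\sigma\tau n}4\,p(s)^\sigma p(t)^\tau\Big)=\frac12\cos\tfrac{s-t}2\;(\sigma\partial_t-\tau\partial_s)\,p(s)^\sigma p(t)^\tau.\]
This holds for complex $s$ and $t$. We extract the coefficient of $e^{i(k+1/2)s-i(l+1/2)t}$, using for a negative sign the difference of two horizontal lines described above. The result is \eqref{eq:recurrence}.
\end{proof}

For the next lemma we take $\sigma=\tau$. Set $\Lambda_{k,l}=\frac12(\omega_k^\sigma+\omega_l^\sigma)+\frac n4+\frac\sigma2(k+l)$, so that $\Lambda_{k,l}-\Lambda_{k+1,l+1}=\sigma(k+l)$. Lemma~\ref{lem:algebra} gives
\begin{equation}\label{eq:drift}
\tfrac12\cL u_{k,l}=\tG_{k,l}-\Lambda_{k,l}u_{k,l},\qquad\frac{\tG_{k+1,l+1}}{\Lambda_{k+1,l+1}}-\frac{\tG_{k,l}}{\Lambda_{k,l}}=\frac12\Big(\frac1{\Lambda_{k+1,l+1}}-\frac1{\Lambda_{k,l}}\Big)\cL u_{k,l},
\end{equation}
the second identity holding wherever the denominators do not vanish. A sequence of functions
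\[Q=\frac1{nv}\sum_kw_k\,u_{k,k+d}\]
will be called \emph{admissible} if the integer $d$ and the weights $w_k$ are deterministic, $d=O(n)$, and the weights are uniformly bounded and supported in $|k|=O(n)$. For fixed $R\ge1$, let
\[Y=\frac1{nv}\sum_{\sigma=\pm}\ \sum_{|k|\le Rn}|a_k^\sigma|^2,\qquad\epsilon_n=\frac1{n^3v}\max_{\sigma=\tau=\pm}\big\|(\Gamma_{k,l})_{|k|,|l|\le Rn}\big\|_{\mathrm{op}}.\]

\begin{lemma}\label{lem:slow}
The sequence $Y$ is tight, $\epsilon_n\le CY$, and $\epsilon_n\to0$ in probability. For $|k|\le Rn$,
\begin{equation}\label{eq:gradients}
|\nabla a_k^\sigma|^2\le Cn^2vY,\qquad|\nabla Y|^2\le Cn^2\epsilon_nY.
\end{equation}
If $Q$ is admissible, then $n^{-2}\cL Q\to0$ in probability.
\end{lemma}

\begin{proof}
Fix $L$ as in Proposition~\ref{prop:chaos}(b). By \eqref{eq:ac} and Parseval's identity, $Y\le C\sum_\sigma\M^\sigma_{n,L}(S)$, which is tight. Let $k=r-\sigma n/2$ and $l=r'-\sigma n/2$, with $r,r'\ge0$. Summing \eqref{eq:recurrence} gives
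\[\tG_{k,l}=\sum_{h\ge1}\big(n-\sigma(r-h)-\sigma(r'-h)\big)\,c^\sigma_{r-h}\,\overline{c^\sigma_{r'-h}}.\]
Together with the symmetry in \eqref{eq:ac}, this proves the first bound of \eqref{eq:gradients}. Taking a trace then gives $\epsilon_n\le CY$.

In matrix form, the last formula reads $\tG=n\mathsf A\mathsf A^*-\sigma(\mathsf B\mathsf A^*+\mathsf A\mathsf B^*)$, with $\mathsf A_{rh}=c^\sigma_{r-h}$ and $\mathsf B_{rh}=(r-h)\mathsf A_{rh}$. All indices are $O(n)$, so that $\|\mathsf B\|\le Cn\|\mathsf A\|$. Up to bounded diagonal factors, $\mathsf A$ is a Toeplitz matrix with symbol $\chi_n(\rho^2e^{it})^\sigma$. The matrix $\Gamma-\tG$ has norm at most $Cn^2vY$. Finally, for $\sigma=-$, the block of negative indices is conjugate to the one just considered, and the norm of a Gram matrix is at most the sum of the norms of its diagonal blocks. Altogether,
\[\epsilon_n\le C(n^2v)^{-1}\max_\sigma\sup_{|z|=\rho^2}|\chi_n(z)|^{2\sigma}+CY/n,\]
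which tends to $0$ in probability by Proposition~\ref{prop:chaos}(b).

If $Q$ is admissible and involves only indices in $[-Rn,Rn]$, then Leibniz's rule gives
\[|\nabla Q|^2\le C(nv)^{-2}\cdot n^3v\epsilon_n\cdot nvY=Cn^2\epsilon_nY.\]
In particular, this applies to the two terms of $Y$.

Now let $Q$ be admissible and $Q'=n^{-2}\cL Q$. In $O(n)$ steps along a diagonal, one reaches an index at which $a^\sigma$ vanishes identically, and there $\tG=0$. By \eqref{eq:recurrence}, $\tG_{k,k+d}$ is therefore a combination of $O(n)$ terms $u_{k',k'+d}$ with coefficients $O(n)$. By \eqref{eq:drift}, $Q'$ is admissible. Choose $R$ large enough for both $Q$ and $Q'$. Let $\vartheta:\R_+\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For each $B>0$, \eqref{eq:ibp} gives
\[\E\Big[\frac{|Q'|^2\,\vartheta(Y/B)}{(1+|Q'|^2)^{1/2}}\Big]=-\frac1{n^2}\,\E\Big[\nabla Q\cdot\nabla\frac{\overline{Q'}\,\vartheta(Y/B)}{(1+|Q'|^2)^{1/2}}\Big]\le C_B\,\E[\epsilon_n\1_{\{Y\le2B\}}].\]
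The right-hand side tends to $0$ by bounded convergence. Since $Y$ is tight, $Q'\to0$ in probability.
\end{proof}

\begin{proposition}\label{prop:lln}
Fix $d\in\Z$. The following limits hold in probability.
\begin{enumerate}
\item[(a)] For every compactly supported Riemann integrable function $w$ on $\R$,
\[\frac1{nv}\sum_kw(k/n)\,a_k^\sigma\,\overline{a^\sigma_{k+d}}\longrightarrow\mathsf m^\sigma(d)\int_{\Omega^\sigma}w(x)\,\dd x.\]
\item[(b)] Let $k/n\to\kappa\in\Omega^\sigma$ and $l/n\to\kappa'\in\Omega^\tau$. Then $\Gamma_{k,l}/(\omega_k^\sigma v)$ tends to $\mathsf m^\sigma(d)$ if $l=k+d$, and to $0$ if $\kappa\ne\kappa'$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\E|u_{k,l}|\le1$, we may replace $\Gamma$ by $\tG$ in (b). If $\sigma=+$ and $\tau=-$, then \eqref{eq:recurrence} and \eqref{eq:displacement} give $|\tG_{k,l}|=|l-k|\,|T_{k-1/2,l-1/2}|$, whose expectation is $O(n)$. This settles the case of opposite signs, and we now assume $\sigma=\tau$.

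Consider a diagonal segment $\{(k+h,l+h)\}$, with indices $O(n)$, on which $\Lambda\ge cn^2$. On it, the coefficient of $\cL u$ in the second identity of \eqref{eq:drift} is $O(n^{-3})$. The difference between the values of $\tG/(\Lambda v)$ at the two ends is thus of the form $n^{-2}\cL Q$, with $Q$ admissible. By Lemma~\ref{lem:slow}, it tends to $0$.

If $\kappa\ne\kappa'$, we can translate the pair $(\kappa,\kappa')$ until one of its two points reaches the boundary of $\Omega^\sigma$ while the other stays inside. The limit of $\Lambda/n^2$ is positive along this path, and also slightly beyond its end, where $\tG=0$. This proves (b) when $\kappa\ne\kappa'$.

It remains to study the diagonal $l=k+d$. By the symmetry in \eqref{eq:ac}, it is enough to work in the component $\Omega$ of $\Omega^\sigma$ whose left endpoint is $-\sigma/2$. Let $k_0/n$ converge to a point of $\Omega$, and set $\mathsf z_n=\tG_{k_0,k_0+d}/(\Lambda_{k_0,k_0+d}\,v)$. This sequence is bounded by $CY$, hence tight. Let $w_k$ be bounded weights, supported where $k/n$ lies in a fixed compact subinterval of $\Omega$. Writing $u=\tG/\Lambda-\cL u/(2\Lambda)$ and telescoping as above, we find an admissible $Q$ such that
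\begin{equation}\label{eq:flat}
\frac1{nv}\sum_kw_k\,u_{k,k+d}-\frac{\mathsf z_n}n\sum_kw_k=n^{-2}\cL Q\longrightarrow0.
\end{equation}
Near the boundary of $\Omega$, Parseval's identity gives, with $C$ independent of $L$,
\begin{equation}\label{eq:edge}
\frac1{nv}\sum_{r\le n/L+|d|}|c_r^\sigma|^2\le\frac CL\,\M^\sigma_{n,L}(S).
\end{equation}

We identify $\mathsf z_n$ from the formula
\[\int e^{idt}\,\M^\sigma_{n,L}(\dd t)=\frac{1-\rho^2}v\sum_r\rho^{2r+d}\,c_r^\sigma\,\overline{c^\sigma_{r+d}}.\]
By \eqref{eq:edge}, the terms with $r\le n/L^2$ contribute at most $CL^{-1}\M^\sigma_{n,L^2}(S)$. Those with $r\ge n/2$ contribute at most $Ce^{-L/2}\M^\sigma_{n,L/2}(S)$. Both are negligible by Proposition~\ref{prop:chaos}(a). By \eqref{eq:flat}, the other terms add up to $(e^{-2/L}-e^{-L})\,\mathsf z_n+o(1)$. Using Proposition~\ref{prop:chaos}(a) again, we see that $\mathsf z_n-\mathsf m^\sigma(d)$ is negligible. As it does not depend on $L$, it tends to $0$. This completes the proof of (b), and (a) follows from \eqref{eq:flat} and \eqref{eq:edge}.
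\end{proof}

\section{The variance on a barrier event}

For $J\ge1$, let $\sD_J(x)=\frac1J\sum_{0\le h<J}e^{-ihx}$, and let $\gamma_r=(J-1-r)/J$ for $0\le r<J$. Summing \eqref{eq:displacement} along a diagonal and averaging, we obtain
\begin{equation}\label{eq:split}
T_{k,l}=i\sum_{0\le r<J}\gamma_r\,a^+_{k+r+1/2}\,\overline{a^-_{l+r+1/2}}+\cR^J_{k,l},\qquad\cR^J_{k,l}=\frac1J\sum_{0\le h<J}T_{k+h,l+h}.
\end{equation}
Away from the edges, the remainder has variance $1/J$, which is too large by a factor $\log n$. We will recover this factor by discarding an event of small probability.

Let $q_*=\lfloor\frac1{10}\log n\rfloor$ and $K=\lfloor e^{q_*}\rfloor$, and let $D$ be the largest even integer not exceeding $n^{4/5}$. Thus $KD\le n^{9/10}$. A frequency $k$ is called \emph{deep} if $\big||k|-\frac n2\big|>n^{9/10}$. For $t\in S$, let $\xi(t)=(e^{-irt})_{1\le r\le K}\in\bC^K$, and let $\xi(\X)=\sum_j\xi(\theta_j)$. By the theorem of Diaconis and Shahshahani, in the form \cite[Theorem 2.1]{DE}, $\xi(\X)$ has the same moments up to order $D$ as the Gaussian vector $\xi^0=(\sqrt r\,\mathcal N_r)_{r\le K}$. The same is true of the ensemble with $n-1$ points.

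\begin{lemma}\label{lem:coupling}
Let $\xi$ and $\xi'$ be random vectors of $\R^{2K}$ with the same moments up to order $D$. Assume that $\|y\cdot\xi'\|_{L^D}\le3\sqrt{KD}\,|y|$ for all $y$. Then they can be coupled so that $|\xi-\xi'|\le1$ with probability at least $1-C/n$.
\end{lemma}

The assumption on $\xi'$ holds for $\xi^0$ and $\xi(\X)$. It still holds after adding or subtracting two vectors $\xi(t)$, with arbitrary random $t$.

\begin{proof}
By Taylor's formula, the two characteristic functions differ at $y$ by at most $2(3e|y|\sqrt{K/D})^D$. This is at most $2^{1-D}$ for $|y|\le n^{1/3}$. Add to each vector an independent Gaussian noise with variance $n^{-2/5}$ in each coordinate. By Fourier inversion, the two densities now differ uniformly by at most $n^{CK}(2^{-D}+\exp(-n^{4/15}/4))$. Both vectors lie in the ball of radius $n$ with probability $1-O(1/n)$, and this ball has volume at most $n^{CK}$. Their total variation distance is therefore $O(1/n)$. Finally, each noise has norm at most $\frac12$ with probability $1-O(1/n)$.
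\end{proof}

To a vector $\xi\in\bC^K$ we attach the functions $U_q(t)=-\mathrm{Re}\sum_{r\le e^q}\xi_re^{irt}/r$, for $1\le q\le q_*$. For $A\ge1$, we define a condition on $\xi$ and two subsets of $S$:
\[\cB_A=\big\{\|U_q\|_\infty\le q+3\log q+A\ \text{ for all }q\big\},\qquad\cG_A^\sigma=\big\{t:\sigma U_q(t)\le3\log q+A\ \text{ for all }q\big\}.\]
Unless otherwise specified, $\cB_A$ refers to $\xi(\X)$. Let $\delta(t,s)$ be the positive part of $-\log\mathrm{dist}(t,s)$, for the distance of the circle. Moving $\xi$ by at most $1$ changes each $U_q$ by at most $2$. The sum $\sum_{r\le e^q}\cos(r(t-s))/r$ equals $q+O(1)$ for $t=s$, and is always bounded in modulus by $\delta(t,s)+C$. Hence
\begin{equation}\label{eq:shift}
\xi-\xi(t)+\xi(s)\text{ satisfies }\cB_A\quad\Longrightarrow\quad t\in\cG^+_{A+\delta(t,s)+C}\ \text{ and }\ s\in\cG^-_{A+\delta(t,s)+C},
\end{equation}
where the sets on the right are those of $\xi$.

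\begin{lemma}\label{lem:ballot}
For the Gaussian vector $\xi^0$, for all $A\ge1$, all $t\ne s$ and all signs $\sigma,\tau$,
\[\bP(\cB_A^c)\le Ce^{-A},\qquad\bP(t\in\cG_A^\sigma)\le CAv,\qquad\bP(t\in\cG_A^\sigma,\ s\in\cG_A^\tau)\le C(A+\delta(t,s))^2v^2.\]
\end{lemma}

\begin{proof}
The variance of $U_q(t)$ is at most $(q+1)/2$, so that $\bP(|U_q(t)|>x)\le2e^{q+1-2x}$. By Bernstein's inequality, the maximum of $|U_q|$ on a grid of mesh $q^{-2}e^{-q}$ is at least $(1-\frac1{2q^2})\|U_q\|_\infty$. If $\cB_A$ fails at level $q$, this maximum exceeds $q+3\log q+A/2-1$. A union bound gives $\bP(\cB_A^c)\le C\sum_qq^{-4}e^{-A}$.

We use the following ballot estimate \cite[Probability Result 1]{Har}. Let $(\mathsf S_j)$ be a walk with independent centred Gaussian steps of variances in $[\frac1{20},20]$. Then for $x\ge1$, the probability that $\mathsf S_j\le x+3\log j$ for all $j\le h$ is at most $Cx/\sqrt h$. This gives the second bound.

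For the third, let $q_0=\lceil\delta(t,s)\rceil+C_0$, with $C_0$ a large integer. We may assume $q_0\le q_*/2$, the bound being trivial otherwise. The increments of $(\sigma U_q(t),\tau U_q(s))$ are independent. By summation by parts, the one of rank $q>q_0$ has covariance $\frac12\mathrm{Id}+O(e^{\delta(t,s)-q})$. We write it as the sum of two independent Gaussian vectors. The first has a scalar covariance between $\frac14$ and $1$, and the second has a covariance $O(e^{q_0-q})$. Let $\Xi$ be the sum of $|U_{q_0}(t)|$, of $|U_{q_0}(s)|$ and of the norms of all the second vectors. Then $\E\,\Xi^2\le Cq_0$. The first vectors form two independent walks, independent of $\Xi$. On the event considered, both stay below $A+\Xi+3\log(2q_0)+3\log j$ at each step $j\le q_*-q_0$. The probability is thus at most $C\,\E(A+\Xi+q_0)^2/q_*$, as required.
\end{proof}

\begin{proposition}\label{prop:barrier}
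There is an absolute constant $C$ such that for $n$ large and all $A\ge1$, we have $\bP(\cB_A^c)\le C(e^{-A}+1/n)$, as well as the following bounds.
\begin{enumerate}
\item[(a)] If $k+h\in I_n$ and $l+h\notin I_n$ are deep for $0\le h<J$, then
\[\E\big[|\cR^J_{k,l}|^2\1_{\cB_A}\big]\le C(A+\log J)^2\,v^2/J.\]
\item[(b)] If $k\in I_n$ is deep and $f\in H^\perp$ has norm $1$, then $\E\big[|\langle e_k,\rP_\X f\rangle|^2\1_{\cB_A}\big]\le CAv$.
\item[(c)] For every integer $L\ge1$,
\[\E\Big[\1_{\cB_A}\sum_{j\ne j'}\frac{|\sD_{Ln}(\theta_j-\theta_{j'})|^2}{p'(\theta_j)^2}\Big]\le CAv/L.\]
\end{enumerate}
\end{proposition}

\begin{proof}
The bound on $\bP(\cB_A^c)$ follows from Lemmas~\ref{lem:coupling} and~\ref{lem:ballot}.

(a) Let $\varphi$ be a real trigonometric polynomial of degree at most $K$, and let $g=e^{z\varphi}$. We write $\equiv$ for equality of power series in $z$ modulo $z^{D+1}$. In this sense, $g$ and $g^{-1}$ are trigonometric polynomials of degree at most $n^{9/10}$. Let $\mathbf T=(\langle e_a,ge_b\rangle)_{a,b\in I_n}$, so that $\det\mathbf T=\E\prod_jg(\theta_j)$.

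Let $k,k'\in I_n$ and $l,l'\notin I_n$ be deep. We repeat the computation of \cite{KL} with the weight $g$, which leads to a Toeplitz minor as in \cite{BD}. By Cramer's rule and the Andreieff--Heine identity, $\E[T_{k,l}\overline{T_{k',l'}}\prod_jg(\theta_j)]$ is the determinant of the matrix obtained from $\mathbf T$ on replacing $e_k$ by $e_l$ in the columns and $e_{k'}$ by $e_{l'}$ in the rows. Modulo $z^{D+1}$, the new column vanishes except for the entry $\langle e_{l'},ge_l\rangle$. The cofactor of this entry is $(\mathbf T^{-1})_{kk'}\det\mathbf T$. Moreover, $g^{-1}e_{k'}$ belongs to $H$ modulo $z^{D+1}$, so that $\mathbf T^{-1}e_{k'}\equiv g^{-1}e_{k'}$. Hence
\[\E\Big[T_{k,l}\overline{T_{k',l'}}\prod_jg(\theta_j)\Big]\equiv\det\mathbf T\;\langle e_k,g^{-1}e_{k'}\rangle\,\langle e_{l'},ge_l\rangle.\]
Summing along the diagonal, we get
\[\E\Big[J|\cR^J_{k,l}|^2\,e^{z\sum_j\varphi(\theta_j)}\Big]\equiv\E\Big[e^{z\sum_j\varphi(\theta_j)}\Big]\iint e^{z(\varphi(s)-\varphi(t))}\,J|\sD_J(t-s)|^2\,\lambda(\dd t)\lambda(\dd s).\]
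Thus $J|\cR^J_{k,l}|^2$ is a probability density. Under it, $\xi(\X)$ has the same moments up to order $D$ as $\xi^0-\xi(t)+\xi(s)$, where $(t,s)$ is independent of $\xi^0$ and has density $J|\sD_J(t-s)|^2$. By Lemma~\ref{lem:coupling}, \eqref{eq:shift} and Lemma~\ref{lem:ballot}, the probability of $\cB_A$ under this density is at most
\[\frac Cn+Cv^2\iint(A+\delta(t,s))^2\,J|\sD_J(t-s)|^2\,\lambda(\dd t)\lambda(\dd s)\le C(A+\log J)^2v^2.\]

(b) Let $\mathbf T'$ be the compression to $H\oplus\bC f$ of the multiplication by $g$. In the same way, $\E[|\langle e_k,\rP_\X f\rangle|^2\prod_jg(\theta_j)]$ is the principal cofactor of $\mathbf T'$ at $e_k$, which is $\equiv\det\mathbf T'\int g^{-1}\dd\lambda$. Here $\det\mathbf T'$ is the mean of $\prod g$ for the determinantal process of $H\oplus\bC f$. Determinantal processes with ordered kernels are stochastically ordered \cite{Gol,Lyo}, so this process can be realized as $\X\cup\{y\}$, for some random point $y$.

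Under the probability density $|\langle e_k,\rP_\X f\rangle|^2$, the moments of $\xi(\X)$ up to order $D$ are therefore the unweighted moments of $\xi(\X)+\xi(y)-\xi(t)$, with $t$ uniform and independent of $(\X,y)$. We apply Lemma~\ref{lem:coupling} to these two vectors, and once more to replace $\xi(\X)$ by $\xi^0$. By \eqref{eq:shift}, the quantity to be estimated is at most
\[\frac Cn+\sum_{h\ge0}\E\,\lambda\big(\{t\in\cG^+_{A+h+C}:\mathrm{dist}(t,y)\le\pi e^{-h}\}\big).\]
Whatever the value of $y$, the square of the measure in the $h$-th term is at most the measure of the set of pairs of points of $\cG^+_{A+h+C}$ at distance at most $2\pi e^{-h}$. By Lemma~\ref{lem:ballot}, the latter has mean at most $Ce^{-h}(A+h)^2v^2$. The sum is thus at most $CAv$.

(c) Dividing $\cV^2$ by $p'(\theta_j)^2$ removes the point $\theta_j$. So the left-hand side of (c) is at most
\[\E\sum_{x\in\X'}\int_{\cG^-_{A+C}}|\sD_{Ln}(s-x)|^2\,\lambda(\dd s),\]
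where $\X'$ is the ensemble with $n-1$ points and $\cG^-$ refers to $\xi(\X')$. Each integral is at most $1/(Ln)$, so the sum is at most $1/L$.

Cut the circle into $K^2$ equal arcs. Outside an event of probability $O(1/K)=O(v)$, we have $\sum_r|\xi_r|\le K^2$ and each arc contains at most $2n/K^2$ points of $\X'$. This follows from Chebyshev's inequality, the variance of a count being at most its mean. On the good event, every $U_q$ is $K^2$-Lipschitz. If $x$ is within $K^{-2}$ of $\cG^-_{A+C}$, then its arc is contained in $\cG^-_{A+C'}$. There are thus at most $2n\lambda(\cG^-_{A+C'})$ such points, and they contribute at most $2\lambda(\cG^-_{A+C'})/L$. The other points contribute at most $CK^2/(Ln)$ in total. Finally, $\E\,\lambda(\cG^-_{A+C'})\le CAv$ by Lemmas~\ref{lem:coupling} and~\ref{lem:ballot}.
\end{proof}

\section{Proofs of the limit theorems}\label{sec:proofs}

Set $f_r(t)=e^{-i(r+1/2)t}$, and let $\cH_J:L^2(\M^-)\to L^2(\M^+)$ be the finite rank operator with kernel
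\begin{equation}\label{eq:kernel}
i\sum_{0\le r<J}\gamma_r\,f_r(t)\overline{f_r(s)}=\frac{1-\sD_J(t-s)}{2\sin\frac{t-s}2}.
\end{equation}
The scalar product of $f_r$ and $f_{r'}$ in $L^2(\M^\sigma)$ is $\mathsf m^\sigma(r-r')$.

\begin{proof}[Proof of Theorem \ref{thm:singular}]
We show that on our probability space, both limits hold in probability.

The restriction of $\rP_\X$ to $H$ has Hilbert--Schmidt norm $\sqrt n$, which disappears in the normalization. It is therefore enough to consider the matrix
\[\mathcal T=v^{-1}(n(N-n))^{-1/2}\,(T_{k,l})_{k\in I_n,\ l\in I_N\setminus I_n}.\]
By \eqref{eq:split}, it is the sum of a remainder and of the matrix $\mathcal T_J=i\sum_{r<J}\gamma_r\,\mathbf x_r\mathbf y_r^*$, where
\[\mathbf x_r=(nv)^{-1/2}\big(a^+_{k+r+1/2}\big)_{k\in I_n},\qquad\mathbf y_r=((N-n)v)^{-1/2}\big(a^-_{l+r+1/2}\big)_{l\in I_N\setminus I_n}.\]
For fixed $J$, Proposition~\ref{prop:barrier}(a) applies to all but $O(n^{19/10})$ pairs $(k,l)$, and $\E|\cR^J_{k,l}|^2\le1$ for the others. Hence
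\begin{equation}\label{eq:remainder}
\limsup_{n\to\infty}\E\big[\|\mathcal T-\mathcal T_J\|_\HS^2\,\1_{\cB_A}\big]\le C(A+\log J)^2/J.
\end{equation}
Since $A$ is arbitrary, $\|\mathcal T-\mathcal T_J\|_\HS$ is negligible, with $J$ in the role of $L$.

By Proposition~\ref{prop:lln}(a), the Gram matrices of $(\mathbf x_r)$ and $(\mathbf y_r)$ converge to those of $(f_r)$ in $L^2(\M^+)$ and $L^2(\M^-)$. The singular values of a fixed linear combination of the $\mathbf x_r\mathbf y_r^*$ are continuous functions of these two Gram matrices. Therefore
\[\sv(\mathcal T_J)\to\sv(\cH_J)\qquad\text{and}\qquad\|\mathcal T_J-\mathcal T_{J'}\|_\HS\to\|\cH_J-\cH_{J'}\|_\HS.\]
It follows that $\|\cH_J-\cH_{J'}\|_\HS\to0$ in probability as $J,J'\to\infty$. Along a subsequence, the kernels \eqref{eq:kernel} are thus almost surely Cauchy in $L^2(\M^+\otimes\M^-)$. They converge pointwise to the kernel of $\cH$ off the diagonal, which is a null set because there are no atoms. So $\cH$ is Hilbert--Schmidt, and $\|\cH_J-\cH\|_\HS\to0$ in probability. The inequality $\|\sv(A_1)-\sv(A_2)\|_{\ell^2}\le\|A_1-A_2\|_\HS$ now gives $\sv(\mathcal T)\to\sv(\cH)$.

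The right-hand side of \eqref{eq:wedge} equals $\|\ext^m\cH\|_\HS^2$. Its integrand is the square of a Cauchy determinant, which does not vanish when the $2m$ points are distinct. It is thus positive for all $m$, and $\cH$ has infinite rank.
\medskip

We turn to $V^{-1}$, and now let $\mathcal T=(v\sqrt n)^{-1}V^{-1}$. By the first identity of \eqref{eq:displacement}, this matrix has the same decomposition, with
\[\mathbf y_r=v^{-1/2}\big(f_r(\theta_j)/p'(\theta_j)\big)_{1\le j\le n}.\]
Before normalization, the entries of the remainder are $\frac1J\sum_{h<J}\hat\ell_j(k+h)e^{ih\theta_j}$. The $\theta_j$ being distinct modulo $2\pi$, the squared norm of its $k$-th row is the Ces\`aro limit of $|\cR^J_{k,l}|^2$ as $l\to\infty$. Proposition~\ref{prop:barrier}(a) is uniform in $l$, so Fatou's lemma shows that \eqref{eq:remainder} still holds.

It remains to find the limit of the new Gram matrix, that is, to prove that
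\begin{equation}\label{eq:atomic}
\frac1v\sum_j\frac{e^{id\theta_j}}{p'(\theta_j)^2}\longrightarrow\mathsf m^-(d)\qquad(d\in\Z).
\end{equation}
For an integer $L\ge1$, consider
\[\frac1{Lnv}\sum_{|h|<Ln}\Big(1-\frac{|h|}{Ln}\Big)\,a^-_{n/2+h}\,\overline{a^-_{n/2+h+d}}.\]
By Proposition~\ref{prop:lln}(a), it converges to $(1+O(1/L))\,\mathsf m^-(d)$. Expanding the definition of $a^-$ turns it into a sum over pairs $(j,j')$, whose diagonal terms give the left-hand side of \eqref{eq:atomic}. The other terms contribute at most
\[\frac1v\sum_{j\ne j'}\frac{|\sD_{Ln}(\theta_j-\theta_{j'})|^2}{|p'(\theta_j)p'(\theta_{j'})|}\le\frac1v\sum_{j\ne j'}\frac{|\sD_{Ln}(\theta_j-\theta_{j'})|^2}{p'(\theta_j)^2},\]
which is negligible by Proposition~\ref{prop:barrier}(c). This proves \eqref{eq:atomic}, and the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entries}]
We prove the convergence jointly with $G$. Given $G$, let $W_\alpha^+$ and $W_\beta^-$ be independent complex white noises with intensities $\M^+$ and $\M^-$. The singular value decomposition of $\cH$ shows that we may take
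\[Z_{\alpha\beta}=\iint\frac{W_\alpha^+(\dd t)\,\overline{W_\beta^-(\dd s)}}{2\sin\frac{t-s}2}.\]
Fix $J$, and let $\zeta$ be the vector of the real and imaginary parts of the variables $v^{-1/2}a^+_{k_\alpha+r+1/2}$ and $v^{-1/2}a^-_{l_\beta+r+1/2}$, for $r<J$. We claim that it converges, jointly with $G$, to the vector formed in the same way from $\int f_r\,\dd W_\alpha^+$ and $\int f_r\,\dd W_\beta^-$. Let $\Sigma$ be the covariance matrix of the latter, given $G$.

Each coordinate satisfies $\cL\zeta_a=-\omega_a\zeta_a$, where $\omega_a/n^2$ has a positive limit. The numbers $\pm\kappa_\alpha$ and $\pm\kappa'_\beta$ are all distinct, and $\overline{a_k^\sigma}=a^\sigma_{-k}$. So Proposition~\ref{prop:lln}(b) gives
\[\omega_a^{-1}\,\nabla\zeta_a\cdot\nabla\zeta_b\longrightarrow\Sigma_{ab}\quad\text{in probability}.\]
Take $Y$ and $\vartheta$ as in Lemma~\ref{lem:slow} and its proof, with $R$ large, and write $\vartheta_B=\vartheta(Y/B)$. By \eqref{eq:gradients}, on $\{Y\le2B\}$ we have $|\nabla\zeta_a|\le C_Bn$ and $|\nabla\vartheta_B|\le C_Bn\sqrt{\epsilon_n}$, and $\epsilon_n$ is bounded there. By \eqref{eq:ibp},
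\[\E[\zeta_a^2\vartheta_B^2]=\omega_a^{-1}\,\E[\nabla\zeta_a\cdot\nabla(\zeta_a\vartheta_B^2)]\le C_B\big(1+\E[\zeta_a^2\vartheta_B^2]^{1/2}\big).\]
Hence $\zeta$ is tight. Let $(\zeta^\infty,Y^\infty,G)$ be a limit in distribution of $(\zeta,Y,G)$ along a subsequence.

Let $F$ be smooth and compactly supported. Let $\Psi$ be a smooth compactly supported function of finitely many Taylor coefficients of $\log\chi_n$, so that $|\nabla\Psi|=O(\sqrt n)$. We pass to the limit in the identity $\E[\zeta_aF(\zeta)\Psi\vartheta_B]=\omega_a^{-1}\E[\nabla\zeta_a\cdot\nabla(F(\zeta)\Psi\vartheta_B)]$. Both integrands are bounded, and the terms containing $\nabla\Psi$ or $\nabla\vartheta_B$ disappear. We find
\[\E\Big[\Big(\zeta_a^\infty F(\zeta^\infty)-\sum_b\Sigma_{ab}\,\partial_bF(\zeta^\infty)\Big)\,\Psi(G)\,\vartheta(Y^\infty/B)\Big]=0.\]
This extends to every bounded measurable function $\Psi$ of $G$. Choosing $\Psi$ supported where $\Sigma$ is bounded, we can let $B\to\infty$. Thus, almost surely, the conditional law $\pi$ of $\zeta^\infty$ given $G$ satisfies $x_a\pi=-\sum_b\Sigma_{ab}\,\partial_b\pi$ in the sense of distributions. Taking Fourier transforms, we see that $\pi$ is the centred Gaussian law with covariance $\Sigma$. This proves the claim.

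Consequently, the first term of \eqref{eq:split} at $(k_\alpha,l_\beta)$, divided by $v$, converges to the integral of the kernel \eqref{eq:kernel} against $W_\alpha^+\otimes\overline{W_\beta^-}$, jointly in $\alpha$ and $\beta$. Given $G$, this integral differs from $Z_{\alpha\beta}$ by a variable of second moment $\|\cH_J-\cH\|^2_\HS$, which tends to $0$ in probability. Finally, $v^{-1}\cR^J_{k_\alpha,l_\beta}$ is negligible by Proposition~\ref{prop:barrier}(a). Letting $J\to\infty$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
We may assume that $f\in H^\perp$ and $\|f\|=1$. Each coefficient $\langle e_k,\rP_\X f\rangle$, for $k\in I_n$, has second moment $1$. Chebyshev's inequality thus bounds the probability by $\sqrt{\log n}/x^2$, which is enough if $x^2>n$ or if $n$ is bounded. Otherwise, since only $O(n^{9/10})$ frequencies of $I_n$ are not deep, Proposition~\ref{prop:barrier}(b) gives $\E[\|\rP_\X f\|^2\1_{\cB_A}]\le CAnv$. The probability is then at most $C(e^{-A}+1/n+A/x^2)$, and we take $A=2\log x$.

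For $f=e_{(n+1)/2}$, the function $f-\rP_\X f$ is a unimodular multiple of $e^{it/2}p(t)$. By Proposition~\ref{prop:lln}(a), $\|\rP_\X f\|^2/(nv)$ converges to $\M^+(S)>0$. Hence the exponent is optimal.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:weight}]
The new law has density $\Psi_n=e^{\sum_j\varphi(\theta_j)}/\E e^{\sum_j\varphi(\theta_j)}$ with respect to the circular unitary ensemble. The sum $\sum_je^{-ir\theta_j}$ converges in probability to $-\sqrt r\,\mathcal N_r$ and has second moment at most $r$. So $\sum_j\varphi(\theta_j)$ converges in probability to $-2\,\mathrm{Re}\sum_{r\ge1}\sqrt r\,\hat\varphi(r)\overline{\mathcal N_r}$. By the strong Szeg\H o theorem, $\E e^{2\sum_j\varphi(\theta_j)}$ is bounded. Therefore $\Psi_n$ converges in $L^1$ to the Cameron--Martin density of the shift of $G$ by $-\sum_{r\ge1}\hat\varphi(r)z^r$. By \eqref{eq:chaos}, this shift multiplies $\M^\pm$ by $e^{\mp\varphi}$. Both theorems were proved jointly with $G$, and the corollary follows.
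\end{proof}

\begin{thebibliography}{DRSV}

\bibitem[AN]{AN} C.~Atherfold and J.~Najnudel, \emph{The Fourier coefficients of the critical holomorphic multiplicative chaos}, arXiv:2508.13849.

\bibitem[BOS]{BOS} A.~Borodin, G.~Olshanski and E.~Strahov, \emph{Giambelli compatible point processes}, Adv. in Appl. Math. 37 (2006).

\bibitem[BD]{BD} D.~Bump and P.~Diaconis, \emph{Toeplitz minors}, J. Combin. Theory Ser. A 97 (2002).

\bibitem[CN]{CN} R.~Chhaibi and J.~Najnudel, \emph{On the circle, Gaussian multiplicative chaos and beta ensembles match exactly}, arXiv:1904.00578.

\bibitem[DE]{DE} P.~Diaconis and S.~N. Evans, \emph{Linear functionals of eigenvalues of random matrices}, Trans. Amer. Math. Soc. 353 (2001).

\bibitem[DG]{DG} P.~Diaconis and A.~Gamburd, \emph{Random matrices, magic squares and matching polynomials}, Electron. J. Combin. 11 (2004/06).

\bibitem[DRSV]{DRSV} B.~Duplantier, R.~Rhodes, S.~Sheffield and V.~Vargas, \emph{Critical Gaussian multiplicative chaos: convergence of the derivative martingale}, Ann. Probab. 42 (2014).

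\bibitem[EZ]{EZ} S.~M. Ermakov and V.~G. Zolotukhin, \emph{Polynomial approximations and the Monte-Carlo method}, Theory Probab. Appl. 5 (1960).

\bibitem[Ful]{Ful} J.~Fulman, \emph{Stein's method and characters of compact Lie groups}, Comm. Math. Phys. 288 (2009).

\bibitem[GBV]{GBV} G.~Gautier, R.~Bardenet and M.~Valko, \emph{On two ways to use determinantal point processes for Monte Carlo integration}, Adv. Neural Inf. Process. Syst. 32 (2019).

\bibitem[Gol]{Gol} A.~Goldman, \emph{The Palm measure and the Voronoi tessellation for the Ginibre process}, Ann. Appl. Probab. 20 (2010).

\bibitem[Har]{Har} A.~J. Harper, \emph{Moments of random multiplicative functions, I: low moments, better than squareroot cancellation, and critical multiplicative chaos}, Forum Math. Pi 8 (2020).

\bibitem[JS]{JS} J.~Junnila and E.~Saksman, \emph{Uniqueness of critical Gaussian chaos}, Electron. J. Probab. 22 (2017).

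\bibitem[KL]{KL} A.~Kassel and T.~L\'evy, \emph{On the mean projection theorem for determinantal point processes}, arXiv:2203.04628.

\bibitem[KN]{KN} R.~Killip and I.~Nenciu, \emph{Matrix models for circular ensembles}, Int. Math. Res. Not. (2004).

\bibitem[Kir]{Kir} G.~Kirchhoff, \emph{Ueber die Aufl\"osung der Gleichungen, auf welche man bei der Untersuchung der linearen Vertheilung galvanischer Str\"ome gef\"uhrt wird}, Ann. Phys. Chem. 72 (1847).

\bibitem[Lyo]{Lyo} R.~Lyons, \emph{Determinantal probability: basic properties and conjectures}, Proceedings of the ICM, Seoul 2014, Vol. IV.

\bibitem[Mec]{Mec} E.~Meckes, \emph{On the approximate normality of eigenfunctions of the Laplacian}, Trans. Amer. Math. Soc. 361 (2009).

\bibitem[NPS]{NPS} J.~Najnudel, E.~Paquette and N.~Simm, \emph{Secular coefficients and the holomorphic multiplicative chaos}, Ann. Probab. 51 (2023), arXiv:2011.01823.

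\bibitem[NN]{NN} I.~Nourdin and D.~Nualart, \emph{Central limit theorems for multiple Skorokhod integrals}, J. Theoret. Probab. 23 (2010).

\bibitem[TW]{TW} G.~H. Tucci and P.~A. Whiting, \emph{Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices}, J. Theoret. Probab. 27 (2014).

\end{thebibliography}

\end{document}
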